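# ON KIEFER'S LAWS FOR SAMPLE QUANTILES OF DEPENDENT SEQUENCES

Claude

*Autonomous unpublished manuscript*

We find the exact almost sure size and the limit distribution of the Bahadur remainder at almost every quantile level. The observations are stationary with a continuous marginal distribution, and their strong mixing coefficients, or their $\mathcal L^1$ coupling coefficients on the uniform scale, are $O(k^{-b})$ for some $b>1$. No joint or conditional density is assumed. Dependence enters Kiefer's constant only through a long-run variance and the expected number of ties. The result is false for $b=1$, and it can fail on any prescribed null set of levels even under geometric decay. For iterated random functions that contract on average and have a Hölder marginal distribution function, we obtain Kiefer's rate at every level and, under local smoothness, the exact constant.

**1. Introduction.** Let $(X_k)_{k\in\mathbb Z}$ be a stationary sequence with continuous marginal distribution function $F$. Our main examples are strongly mixing sequences and causal processes

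$$X_k=G(\ldots,\varepsilon_{k-1},\varepsilon_k),\tag{1}$$

where the $\varepsilon_k$ are independent and identically distributed (i.i.d.). Let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$. For $0<p<1$ put $\xi_p=\inf\{x:F(x)\ge p\}$, $\xi_{n,p}=\inf\{x:F_n(x)\ge p\}$ and

$$R_n(p)=[F(\xi_{n,p})-p]+[F_n(\xi_p)-p].$$

If $F$ has a smooth positive density $f$, then $R_n(p)/f(\xi_p)$ is, up to a negligible term, the error in Bahadur's [2] approximation $\xi_{n,p}\approx\xi_p+[p-F_n(\xi_p)]/f(\xi_p)$. For i.i.d. observations Kiefer [15] proved that, for either sign,

$$\limsup_{n\to\infty}\ \pm\frac{R_n(p)}{n^{-3/4}(\log\log n)^{3/4}}=2^{5/4}3^{-3/4}\sqrt{\kappa\sigma}\quad\text{almost surely},\tag{2}$$

and that

$$n^{3/4}R_n(p)\Rightarrow\sqrt{\kappa\sigma|Z_1|}\,Z_2,\tag{3}$$

with $\sigma^2=p(1-p)$ and $\kappa=1$. Here $Z_1,Z_2$ are independent standard normal variables. In [16] he showed that the supremum over $p$ has the exact order $n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}$.

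Under dependence, Kiefer's orders were reached by Babu and Singh [1] for $\phi$-mixing sequences, and by Wu [20] and Kulik [17] for short-range dependent (SRD) linear processes whose innovations have a smooth density. The bounds known for more general classes are weaker. For strong mixing coefficients $O(k^{-b})$ with $b\ge3$, Wendler [19] obtained $n^{-3/4+1/(4b)}$ up to logarithms. For nonlinear processes with geometric-moment contraction, Wu [20] obtained the uniform bound $n^{-3/4}\log^{3/2}n$. Zhai, Cheng and Wu [22] recently proved a representation with remainder $o_{\mathbb P}(n^{-1/2})$ under a summable functional dependence measure for indicators. Remark 3 of [20] raises the question of whether the exact law (2) extends to SRD processes.

We show that it does at almost every $p$, under a condition that covers both mixing and coupling (Theorem 1). The constant $\sigma^2$ becomes the long-run variance of $\mathbf 1_{X_k\le\xi_p}$. The constant $\kappa$ becomes the expected number of times the value $X_0$ appears in the whole sequence, given $X_0=\xi_p$. Neither the decay exponent nor the words "almost every" can be improved (Theorem 4). In particular, Kiefer's rate can fail at a given level under the assumptions of Theorem 4 in [20]. It cannot fail for iterated random functions with a Hölder marginal, although the constant may jump at periodic points (Theorem 3).

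The difficulty lies in intervals of probability about $n^{-1/2}$. The method of [20] treats them by differentiating conditional distribution functions, which in our setting may be step functions. We use only that they are monotone. This yields one integrable function that controls the dependence in all intervals and at all lags (Lemma 3). Kiefer's order holds at its Lebesgue points.

Write $U_k=F(X_k)$, let $\|\cdot\|_q$ be the $\mathcal L^q$ norm and put $\|\cdot\|=\|\cdot\|_2$. The length of an interval $J$ is $|J|$. Constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line.

Section 2 states the general result and Section 3 treats nonlinear time series. Proofs are in Section 4, and Section 5 deals with sharpness.

**2. SRD processes.** Suppose that $X_k=X_0\circ\mathsf T^k$ for an invertible measure-preserving map $\mathsf T$, and that $(X_k)$ is adapted to an increasing filtration $\mathcal F_k=\mathsf T^{-k}\mathcal F_0$. Define

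$$\tau_k=\int_0^1\|\mathbb P(U_k\le t|\mathcal F_0)-t\|_1\,dt,$$

$$\theta_k=\sup_{i,j\ge k}\ \sup_{s,t}\|\mathbb P(U_i\le s,U_j\le t|\mathcal F_0)-\mathbb P(U_i\le s,U_j\le t)\|_1 .$$

These are versions of coefficients introduced by Dedecker and Prieur [4, 5]. Our assumption is

$$\tau_k+\theta_k^2=O(k^{-b})\quad\text{for some }b>1.\tag{4}$$

Put

$$\sigma^2(p)=\lim_{n\to\infty}n\operatorname{Var}[F_n(\xi_p)],\qquad \kappa(p)=\sum_{k\in\mathbb Z}\mathbb P(X_k=X_0\mid U_0=p).\tag{5}$$

The function $\kappa$ is defined almost everywhere.

THEOREM 1. *Let $F$ be continuous and assume* (4). *Then $\sigma(p)$ exists and is finite for every $p$. For Lebesgue almost every $p\in(0,1)$ we have $\sigma(p)>0$ and $1\le\kappa(p)<\infty$, and* (2) *and* (3) *hold with $\sigma=\sigma(p)$ and $\kappa=\kappa(p)$.*

For the process (1) take $\mathcal F_k=\sigma(\varepsilon_i,i\le k)$. Let $(\varepsilon_i')$ be an independent copy of $(\varepsilon_i)$, and set

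$$X_k'=G(\ldots,\varepsilon_{-1}',\varepsilon_0',\varepsilon_1,\ldots,\varepsilon_k),\qquad\Delta_k=\mathbb E|F(X_k)-F(X_k')|.$$

COROLLARY 1. *Let $F$ be continuous and $b>1$. The conclusions of Theorem 1 hold if either* (a) *the strong mixing coefficients of $(X_k)$ satisfy $\alpha_k=O(k^{-b})$, or* (b) *$(X_k)$ has the form* (1) *and $\Delta_k=O(k^{-b})$.*

PROOF. In case (a), $\tau_k\le\theta_k\le2\alpha_k$ for the natural filtration. In case (b), $(X_k')_{k\ge1}$ is independent of $\mathcal F_0$ and distributed as $(X_k)_{k\ge1}$, so $\tau_k\le\Delta_k$. If $U$ is uniform and $U'$ is arbitrary, then

$$\mathbb P(\mathbf 1_{U\le t}\ne\mathbf 1_{U'\le t})\le\inf_{z>0}\,(2z+\|U-U'\|_1/z)\le3\|U-U'\|_1^{1/2}.\tag{6}$$

Hence $\theta_k\le6\sup_{i\ge k}\Delta_i^{1/2}$. □

REMARK 1. Suppose that $F(\xi_p+z)=p+f(\xi_p)z+o(|z|^{3/2})$ with $f(\xi_p)>0$. The proof shows that $F(\xi_{n,p})-p$ is $O_{\rm a.s.}(\sqrt{\log\log n/n})$ and $O_{\mathbb P}(n^{-1/2})$. So in (2) and (3) one may replace $R_n(p)$ by $f(\xi_p)(\xi_{n,p}-\xi_p)-[p-F_n(\xi_p)]$.

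REMARK 2. If ties have probability zero, then $\kappa=1$, however singular the joint distributions are. For a stationary Metropolis chain satisfying (a), with a proposal density and acceptance probability $a(x)$ at $x$, (5) gives $\kappa(p)=2/a(\xi_p)-1$.

EXAMPLE 1. Let $X_k=\sum_{i\ge0}a_i\varepsilon_{k-i}$, where $a_i=O(i^{-\beta})$ and $\mathbb E|\varepsilon_0|^\alpha<\infty$ for some $0<\alpha\le2$. Suppose that $F$ is Lipschitz and $\beta>\max(2/\alpha,1+1/\alpha)$. Then $\mathbb E|X_k-X_k'|^\alpha=O(k^{1-\alpha\beta})$, and Corollary 1(b) applies. The innovations may be discrete. For such innovations Hesse [13] obtained a remainder with a polynomial loss when $\beta>1+2/\alpha$. For $\alpha\le1$ our range of $\beta$ is that of Theorem 1 in [20]. For $\alpha>1$ that theorem, which assumes a smooth innovation density, allows slower decay.

**3. Nonlinear time series.** We now consider individual levels. The process (1) has the geometric-moment contraction property if

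$$\mathbb E|X_k-X_k'|^\alpha=O(\rho^k)\quad\text{for some }\alpha>0\text{ and }\rho<1.\tag{7}$$

THEOREM 2. *Assume* (7) *and let $F$ be Hölder continuous. Then for every $p\in(0,1)$ we have $\sigma(p)>0$ and*

$$R_n(p)=O_{\rm a.s.}[n^{-3/4}(\log n)^{1/2}(\log\log n)^{3/4}].\tag{8}$$

*Moreover $\sup_{0<p<1}|R_n(p)|=O_{\rm a.s.}[n^{-3/4}\log n\,(\log\log n)^{1/4}]$.*

The order in (8) is attained; see Theorem 4. The extra logarithm disappears for iterated random functions $X_k=G(X_{k-1},\varepsilon_k)$ on $\mathbb R$. Let $L_\varepsilon$ be the Lipschitz constant of $G(\cdot,\varepsilon)$. We assume the condition of Diaconis and Freedman [7]: for some $\alpha>0$ and $x_0$,

$$\mathbb E\log L_\varepsilon<0,\qquad\mathbb E[L_\varepsilon^\alpha+|x_0-G(x_0,\varepsilon)|^\alpha]<\infty.\tag{9}$$

Let $(X_k)$ be the stationary solution, and let $G_k(x)$ be the state at time $k$ when the recursion starts from $x$ at time $0$.

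THEOREM 3. *Assume* (9) *and let $F$ be Hölder continuous.*

(i) *For every $p\in(0,1)$, $R_n(p)=O_{\rm a.s.}[n^{-3/4}(\log\log n)^{3/4}]$. For $0<p_0<p_1<1$,*

$$\sup_{p_0\le p\le p_1}|R_n(p)|=O_{\rm a.s.}[n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}].$$

(ii) *Suppose that near $\xi=\xi_p$ the function $F$ has a density $f$, which is continuous and positive at $\xi$. Suppose also that each $G_k$ is almost surely differentiable at $\xi$ on the event $\{G_k(\xi)=\xi\}$. Then* (2) *and* (3) *hold at this $p$, with $\sigma=\sigma(p)>0$ and*

$$\kappa=1+2\sum_{k=1}^\infty\mathbb E\big[\min\{1,1/G_k'(\xi)\};\ G_k(\xi)=\xi,\ G_k'(\xi)>0\big]<\infty.\tag{10}$$

Both orders in (i) are best possible, since i.i.d. sequences satisfy (9) whenever they have a moment of some positive order.

EXAMPLE 2. Let $X_k=(X_{k-1}+\varepsilon_k)/2$ with fair $\varepsilon_k\in\{0,1\}$. This sequence has uniform marginals and no ties, and it is not strongly mixing. Here $G_k(p)=p$ with probability $2^{-k}$ if $(2^k-1)p$ is an integer, and with probability $0$ otherwise. Hence $\kappa=(2^r+1)/(2^r-1)$ if the binary expansion of $p$ is purely periodic with least period $r$, and $\kappa=1$ at every other level. For instance, $\kappa=5/3$ at $p=1/3$. Periodic points have a similar effect on extremes of dynamical systems [10].

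**4. Proofs of Theorems 1–3.** We assume (4) throughout. Fix $a$ with $1<a<\min(b,2)$ and put $\gamma=(a-1)/2$. For $J=(s,t]\subset(0,1]$ let

$$Y_i(J)=\mathbf 1_{U_i\in J}-|J|,\qquad S_n(J)=\sum_{i=1}^nY_i(J),\qquad S_n(t)=S_n((0,t]).$$

Almost surely, for all $p$, we have $n[F_n(\xi_p)-p]=S_n(p)$, and $u_n=F(\xi_{n,p})$ is the $p$th sample quantile of the $U_i$. Since $t+S_n(t)/n$ crosses the level $p$ at $u_n$,

$$S_n(p)-S_n(u_n)\le nR_n(p)\le S_n(p)-S_n(u_n-).\tag{11}$$

Note also that $S_n(J)+n|J|$ increases with $J$. So, when bounding $|S_n(J)|$ for $n\le N$, we may restrict the endpoints of $J$ to a grid of mesh at most $1/N$, at an additive cost of $2$.

4.1. *Some useful results.* The predictable quadratic variation of a martingale $W$ is denoted by $\langle W\rangle$.

LEMMA 1. *Let $W$ be a martingale with $W_0=0$ and increments bounded by $d$. Then, for $x,V>0$ and a universal constant $C$,*

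$$\mathbb P\Big(\max_{j\le r}|W_j|\ge x,\ \langle W\rangle_r\le V\Big)\le2\exp\{-x^2/(2V+2dx)\},\tag{12}$$

$$\sup_z|\mathbb P(W_r\le z)-\Phi(z)|\le C(d^2+\|\langle W\rangle_r-1\|_1)^{1/5}.\tag{13}$$

PROOF. Inequality (12) is Freedman's [9]. By Theorem 1 of Haeusler [12], the left side of (13) is at most

$$C\Big[\sum_j\mathbb E(W_j-W_{j-1})^4+\mathbb E(\langle W\rangle_r-1)^2\Big]^{1/5}.$$

Apply this after multiplying the $j$th increment by $\mathbf 1_{\langle W\rangle_j\le2}$. The two terms become at most $2d^2$ and $\|\langle W\rangle_r-1\|_1$, and $W_r$ is changed with probability at most $\|\langle W\rangle_r-1\|_1$. □

The next lemma is a standard form of martingale approximation (cf. [11] and Proposition 1 in [20]).

LEMMA 2. *Let $Z_i=Z_0\circ\mathsf T^i$ be adapted, with $\|\mathbb E(Z_k|\mathcal F_0)\|\le A(k+1)^{-a/2}$ for $k\ge0$. Then $\|\max_{j\le n}|Z_1+\cdots+Z_j|\|\le C_aA\sqrt n$.*

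PROOF. Let $\mathcal P_k=\mathbb E(\cdot|\mathcal F_k)-\mathbb E(\cdot|\mathcal F_{k-1})$. Since $Z_i=\sum_{k\ge0}\mathcal P_{i-k}Z_i$, Doob's inequality gives the bound $2\sqrt n\sum_{k\ge0}\|\mathcal P_0Z_k\|$. Also $\sum_{k\ge j}\|\mathcal P_0Z_k\|^2=\|\mathbb E(Z_j|\mathcal F_0)\|^2$. By the Cauchy–Schwarz inequality, the terms with $2^j\le k+1<2^{j+1}$ add up to at most $A2^{-j\gamma}$. □

4.2. *The predictable part.* The following lemma is the main tool. It refines the comparison of the Kolmogorov and Wasserstein distances used in [4]. For strongly mixing sequences, variance bounds that add up over partitions appear in Chapter 7 of Rio [18].

LEMMA 3. *There is an integrable function $g\ge1$ on $(0,1)$ such that, with $\nu(J)=\int_Jg$,*

$$\|\mathbb E(Y_k(J)|\mathcal F_0)\|^2\le4(k+1)^{-a}\nu(J)\quad\text{for all }J\text{ and }k\ge0.\tag{14}$$

*If $\tau_k=O(\rho^k)$, then also $\nu(J)\le C|J|\log^2(e/|J|)$.*

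PROOF. Fix $k\ge1$, and use a regular conditional distribution to define $D(t)=\mathbb P(U_k\le t|\mathcal F_0)-t$. Let $\psi(x)=x|x|$. For $s<t$ we have $D(t)\ge D(s)-(t-s)$, and therefore

$$\psi(D(t))-\psi(D(s))\ge-2(t-s)[|D(s)|+t-s].$$

Summing over fine partitions shows that $\psi(D(t))+2\int_0^t|D|$ is nondecreasing in $t$. Since $(x-y)^2\le2|\psi(x)-\psi(y)|$ for all real $x,y$, it follows that

$$[D(t)-D(s)]^2\le2[\psi(D(t))-\psi(D(s))]+8\int_s^t|D(u)|\,du.$$

Let $\nu_k((s,t])$ be the expectation of the right side. It is nonnegative and additive. Its total mass is $8\tau_k$, because $D(0)=D(1)=0$. Moreover $\nu_k(J)\le16|J|$, because $|D|\le1$ and $\mathbb E|D(t)-D(s)|\le2(t-s)$. Thus $\nu_k$ has a density $g_k$.

Set $g=1+\sum_{j\ge0}2^{ja}g_{2^j}$, which is integrable since $a<b$. The left side of (14) is nonincreasing in $k$. It is at most $|J|$ for $k=0$, and at most $\nu_k(J)\le k^{-a}\nu(J)$ for $k=2^j$. This proves (14). The last claim follows from $\nu_k(J)\le\min(16|J|,8\tau_k)$. □

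Lemmas 2 and 3 give $\|S_n(J)\|^2\le Cn\nu(J)$. For a block length $m$ define

$$B_l=S_{lm}-S_{(l-1)m},\qquad e_l=\mathbb E(B_l|\mathcal F_{(l-1)m}),\qquad A_r=\sum_{l=1}^re_l,\qquad M_r=S_{rm}-A_r.$$

We use regular conditional distributions, so these are defined for all $J$ at once and are additive in $J$. Each $M_r(J)$ is a martingale for $(\mathcal F_{rm})$, with increments bounded by $m$. By (14),

$$\|\mathbb E(B_{k+1}(J)|\mathcal F_0)\|\le Cm^{1/2-\gamma}(k+1)^{-a/2}\nu(J)^{1/2},\qquad k\ge0.$$

Applying Lemma 2 to $\mathsf T^m$ and $Z_l=e_{l+1}(J)$, we obtain

$$\|e_l(J)\|\le Cm^{-\gamma}\sqrt{m\nu(J)},\qquad\Big\|\max_{j\le r}|A_j(J)|\Big\|\le Cm^{-\gamma}\sqrt{rm\nu(J)}.\tag{15}$$

Let $v_n(J,J')=\mathbb E[S_n(J)S_n(J')]/n$. With $r=\lfloor n/m\rfloor$ we have $|S_n-M_r-A_r|\le m$ and

$$\mathbb E[M_r(J)M_r(J')]=rm\,v_m(J,J')-r\,\mathbb E[e_1(J)e_1(J')].$$

Hence $\limsup_n|v_n-v_m|\le Cm^{-\gamma}\sqrt{\nu(J)\nu(J')}$. So $v=\lim v_n$ exists, and

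$$|v(J,J')-v_m(J,J')|\le Cm^{-\gamma}\sqrt{\nu(J)\nu(J')}.\tag{16}$$

Write $v(J)=v(J,J)$. Then $v(J)\le C\nu(J)$ and $\sigma^2(p)=v((0,p])$.

4.3. *The martingale part.* Choose $0<\chi<1/8$ with $(1-4\chi)b\ge1+4\chi$, and put $\eta=\gamma\chi/2$. Given $N$, let

$$m=\lceil N^\chi\rceil,\qquad r_N=\lfloor N/m\rfloor,\qquad\bar\nu(J)=\nu(J)+N^{-1/2}.$$

LEMMA 4. *For all intervals $I,J,J'$ and all $r\le r_N$,*

$$\Big\|\max_{n\le N}\sup_{J\subset I}|S_n(J)-M_{\lfloor n/m\rfloor}(J)|\Big\|\le CN^{-\eta}\sqrt{N\bar\nu(I)},\tag{17}$$

$$\|\langle M(J),M(J')\rangle_r-rm\,v(J,J')\|_1\le CN^{1-\eta}\sqrt{\bar\nu(J)\bar\nu(J')}.\tag{18}$$

*If $|I|\le N^{-1/4}$, then also*

$$\mathbb E\Big[\sup_{J\subset I}\langle M(J)\rangle_{r_N}-Nv(I)\Big]^+\le CN^{1-\eta}\bar\nu(I).\tag{19}$$

PROOF. For $j\le\lceil\log_2N\rceil$, split $I$ into $2^j$ equal cells. By (15) and the additivity of $\nu$, the maximum of $|A_r|$ over $r\le r_N$ and over the cells of one level has norm at most $Cm^{-\gamma}\sqrt{N\nu(I)}$. An interval with endpoints in the finest grid is a union of at most two cells of each level. Other intervals cost an additional $2$, since $A_r(J)+rm|J|$ increases with $J$. The left side of (17) is thus at most $Cm^{-\gamma}\sqrt{N\nu(I)}\log N+m+2$, which proves (17).

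For (18), assume $\nu(J)\le\nu(J')$ and put $\Gamma_l=\mathbb E[B_l(J)B_l(J')|\mathcal F_{(l-1)m}]$. Then

$$\langle M(J),M(J')\rangle_r=\sum_{l\le r}[\Gamma_l-e_l(J)e_l(J')],\qquad\mathbb E\Gamma_l=m\,v_m(J,J').$$

In view of (15) and (16), it suffices to bound $\|\sum_{l\le r}(\Gamma_l-\mathbb E\Gamma_l)\|_1$ by $CN^{1-\chi}\bar\nu(J)$.

Let $Q=m\lceil N^{1-5\chi}\rceil$, which is of order $N^{1-4\chi}$. Let $\Sigma_j$ be the sum of the $\Gamma_l$ with $l\le r$ and $(j-1)Q<lm\le jQ$. Since $|B_l(J')|\le m$ and $|B_l(J)|\le B_l(J)+2m|J|$, we have

$$|\Gamma_l|\le m[e_l(J)+2m|J|].$$

Summing over $l$ and using (15) gives $\|\Sigma_j\|\le Cm[\sqrt{Q\nu(J)}+Q|J|]$.

Put $\Sigma_j'=\mathbb E(\Sigma_j|\mathcal F_{(j-2)Q})$. The differences $\Sigma_j-\Sigma_j'$ are orthogonal at lags two and more. Expanding $B_l(J)B_l(J')$ into indicators of quadrants gives $\|\Sigma_j'-\mathbb E\Sigma_j\|_1\le CQm\theta_Q$. There are $O(N/Q)$ values of $j$, so

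$$\Big\|\sum_{l\le r}(\Gamma_l-\mathbb E\Gamma_l)\Big\|_1\le Cm\big[\sqrt{N\nu(J)}+\sqrt{NQ}\,|J|+N\theta_Q\big].$$

Since $\bar\nu(J)\ge N^{-1/2}$ and $\theta_Q\le CN^{-1/2-2\chi}$, the right side is at most $CN^{1-\chi}\bar\nu(J)$.

Finally let $J\subset I$. The conditional variance of the number of visits to $J$ in a block is at most the conditional second moment of the number of visits to $I$. Hence

$$\langle M(J)\rangle_{r_N}\le\langle M(I)\rangle_{r_N}+\sum_{l\le r_N}[e_l(I)+m|I|]^2.$$

The last sum has mean at most $CNm^{-2\gamma}\nu(I)+Nm|I|^2$. So (19) follows from (18). □

4.4. *Limit theorems at a fixed level.* Fix $p\in(0,1)$. Let $I_h=(p-h,p+h]$, and let $J_t$ be the interval with endpoints $p$ and $p+t$. Let $\Lambda\ge1$ be slowly varying at $0$, and put $w(h)=h\Lambda(h)$. We call $p$ *tame with gauge $\Lambda$* if the following two conditions hold as $h\downarrow0$.

(T1) $\nu(I_h)=O(h\log^2(1/h))$.

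(T2) There is a finite nonatomic measure $\mu$, whose distribution function is differentiable at $p$, such that $v(J)\le Cw(h)\sqrt{\mu(J)/h}$ for all $J\subset I_h$.

In that case $\bar\kappa=\limsup_{t\to0}v(J_t)/w(|t|)$ is finite. We call $p$ *regular* if, in addition, this upper limit is a positive limit.

We use two scalings, the *strong* one with $\ell_n=2\log\log n$ and the *weak* one with $\ell_n=1$. In either case put

$$h_n=\sqrt{\ell_n/n},\quad c_n=\sqrt{n\ell_nw(h_n)},\quad x_n=\frac{S_n(p)}{nh_n},\quad y_n(t)=\frac{S_n(p+th_n)-S_n(p)}{c_n}.$$

LEMMA 5. *Let $p$ be tame and $K>0$, and put*

$$\omega_n(\delta)=\sup\{|y_n(t)-y_n(s)|:|s|,|t|\le K,\ |s-t|\le\delta\}.$$

*In the strong scaling, $\lim_{\delta\downarrow0}\limsup_n\omega_n(\delta)=0$ almost surely. In the weak scaling, $\lim_{\delta\downarrow0}\limsup_n\mathbb P(\omega_n(\delta)>\zeta)=0$ for every $\zeta>0$.*

PROOF. Write $h=h_N$. We show that for every $\zeta>0$ there is $\delta>0$ such that, for large $N$,

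$$\mathbb P\Big(\max_{n\le N}\ \sup_{J\subset I_{Kh},\,|J|\le\delta h}|S_n(J)|>64\zeta c_N\Big)\le\zeta e^{-\ell_N}+N^{-\eta/2}.\tag{20}$$

This gives the weak statement. The strong one follows by the Borel–Cantelli lemma along $N=2^k$, since $K$ is arbitrary and $h_n\asymp h_N$, $c_n\asymp c_N$ for $N/2<n\le N$.

Take $K/\delta$ to be an integer, and split $I_{Kh}$ into intervals $I$ of length $\delta h$. Every $J$ in (20) is a signed sum of at most four initial segments of such intervals. By the differentiability in (T2), $\mu(I)\le C\delta h$ for large $N$, with $C$ independent of $\delta$.

Fix $I$ and bisect it repeatedly into cells of equal $\mu$-measure, down to a level $j^*$ with $2^{j^*}\asymp\log^8N$. By (T2), a cell $I'$ of level $j$ satisfies $Nv(I')\le V_j/2$, where

$$V_j=C_KNw(h)\sqrt\delta\,2^{-j/2}.$$

By (T1), $\bar\nu(I')\le Cw(h)\log^2N$. Now apply (19) and Markov's inequality to each cell. Outside an event of probability at most $N^{-\eta+o(1)}$, for every $j\le j^*$, all subintervals $J$ of cells of level $j$ satisfy $\langle M(J)\rangle_{r_N}\le V_j$.

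Put $z_j=\zeta c_N2^{-j/8}$. Since $c_N=N^{1/4+o(1)}$ and $V_j=N^{1/2+o(1)}$, we have $mz_j\le V_j$ for large $N$. For each such $J$, (12) then gives

$$\mathbb P\Big(\max_{r\le r_N}|M_r(J)|\ge z_j,\ \langle M(J)\rangle_{r_N}\le V_j\Big)\le2\exp(-A\ell_N2^{j/4}),\qquad A=\frac{\zeta^2}{4C_K\sqrt\delta}.$$

Take a grid of at most $N$ points in $I$ with mesh at most $1/N$. An initial segment ending at a grid point consists of at most one cell of each level and one subinterval of a cell of level $j^*$. The corresponding thresholds $z_j$ add up to at most $14\zeta c_N$. For $A\ge1$, the probabilities for all these cells and subintervals add up to at most

$$\sum_{j\ge0}2^{j+1}e^{-A\ell_N2^{j/4}}+2Ne^{-c\log^2N}\le Ce^{-A\ell_N}+N^{-1}.$$

By (17), passing from $M$ to $S$ costs at most $\zeta c_N$, outside an event of probability at most $N^{-2\eta+o(1)}$. Leaving the grid costs $2\le\zeta c_N$. Summing over the $2K/\delta$ intervals $I$ and taking $\delta$ small proves (20). □

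Since $y_n(0)=0$, Lemma 5 also shows that $\sup_{|t|\le K}|y_n(t)|$ is bounded, almost surely or in probability according to the scaling.

LEMMA 6. *Let $p$ be tame, $t\ne0$ and $\beta_1,\beta_2\in\mathbb R$. Put $s=[\beta_1^2\sigma^2(p)+\beta_2^2\bar\kappa|t|]^{1/2}$. In the strong scaling,*

$$\limsup_{n\to\infty}[\beta_1x_n+\beta_2y_n(t)]\le s\quad\text{almost surely}.\tag{21}$$

*If $p$ is regular, then equality holds in* (21), *and $\beta_1x_n+\beta_2y_n(t)\Rightarrow N(0,s^2)$ in the weak scaling.*

PROOF. Given $N$, put $J=J_{th_N}$ and

$$W_r=\beta_1\frac{M_r((0,p])}{\sqrt N}+\beta_2\operatorname{sgn}(t)\frac{M_r(J)}{\sqrt{Nw(h_N)}}.$$

The increments of $W$ are $O(N^{-1/8})$. By (16) and (T1),

$$|v((0,p],J)|\le2m|J|+Cm^{-\gamma}\nu(J)^{1/2}=o(\sqrt{w(h_N)}).$$

So by (18), for $r\le r_N$,

$$\|\langle W\rangle_r-s_N^2rm/N\|_1\le N^{-\eta+o(1)},\qquad s_N^2=\beta_1^2\sigma^2(p)+\beta_2^2\frac{v(J)}{w(h_N)}+o(1).\tag{22}$$

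Here $\limsup s_N\le s$, and $s_N\to s$ if $p$ is regular.

For $n\le N$, define $\tilde x_n$ and $\tilde y_n$ like $x_n$ and $y_n$, with $Nh_N,h_N,c_N$ in place of $nh_n,h_n,c_n$. By (17),

$$\Big\|\max_{n\le N}\big|\sqrt{\ell_N}\,[\beta_1\tilde x_n+\beta_2\tilde y_n(t)]-W_{\lfloor n/m\rfloor}\big|\Big\|\le N^{-\eta+o(1)}.\tag{23}$$

The weak convergence follows from (13), (22) and (23), with Chebyshev's inequality in place of (13) if $s=0$.

We turn to the strong scaling. Let $N=\lfloor\lambda^k\rfloor$ with $\lambda>1$. By (12) and (22), $\mathbb P(\max_{r\le r_N}|W_r|>(s+\zeta)\sqrt{\ell_N})$ is summable in $k$ for every $\zeta>0$. Assign to each $n$ the least such $N\ge n$. By (23), the bound (21) then holds for $(\tilde x_n,\tilde y_n(t))$. In particular, $x_n$ is bounded. As $\lambda\downarrow1$, the limit points of $Nh_N/(nh_n)$, $h_N/h_n$ and $c_N/c_n$ tend to $1$. Together with Lemma 5 this gives (21).

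For the reverse inequality we may assume $s>0$. Let $\lambda$ be a large integer, $N=\lambda^k$ and $r_0=\lceil\lambda^{k-1}/m\rceil$. Put $d_k^2=s_N^2(r_N-r_0)m/N$, which tends to $s^2(1-1/\lambda)$. For $0<\zeta<1$ define

$$E_k=\{W_{r_N}-W_{r_0}>(1-\zeta)d_k\sqrt{\ell_N}\}\in\mathcal F_{\lambda^k}.$$

Suppose that, for some $k_0$, the events $\Omega_k=\bigcap_{k_0\le j<k}E_j^c$ have probabilities bounded away from zero. Since $\Omega_k\in\mathcal F_{r_0m}$, the process $(W_r-W_{r_0})_{r\ge r_0}$ remains a martingale under $\mathbb P(\cdot|\Omega_k)$, with the same predictable variation. The bound in (22) changes only by a constant factor. Hence (13) gives, for large $k$,

$$\mathbb P(E_k|\Omega_k)\ge1-\Phi((1-\zeta)\sqrt{\ell_N})-N^{-c}\ge1/k.$$

This forces $\mathbb P(\Omega_k)\to0$, a contradiction. Thus $E_k$ occurs infinitely often almost surely.

By (12) and (22), $|W_{r_0}|\le2s\sqrt{\ell_N/\lambda}$ for all large $k$ almost surely. The upper limit in (21) is therefore at least $(1-\zeta)s\sqrt{1-1/\lambda}-2s/\sqrt\lambda$. Let $\zeta\to0$ and $\lambda\to\infty$. □

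We now deduce Kiefer's laws from the joint behavior of $x_n$ and $y_n$. For i.i.d. observations this approach is due to Deheuvels and Mason [6]. The use of supporting lines follows Finkelstein [8].

PROPOSITION 1. *If $p$ is tame with gauge $\Lambda$, then for either sign, almost surely,*

$$\limsup_{n\to\infty}\ \pm\frac{R_n(p)}{n^{-3/4}(\log\log n)^{3/4}\Lambda^{1/2}(\sqrt{2\log\log n/n})}\le2^{5/4}3^{-3/4}\sqrt{\bar\kappa\sigma(p)}.$$

*If $p$ is regular, then equality holds, and*

$$n^{3/4}R_n(p)/\Lambda^{1/2}(n^{-1/2})\Rightarrow\sqrt{\bar\kappa\sigma(p)|Z_1|}\,Z_2.$$

PROOF. Write $\sigma=\sigma(p)$. At the point $p+th_n$, the empirical distribution function of the $U_i$ equals

$$p+h_n[t+x_n+y_n(t)c_n/(nh_n)].$$

In the strong scaling $x_n$ is bounded, $y_n$ is locally bounded and $c_n/(nh_n)\to0$. Hence $(u_n-p)/h_n=-x_n+o(1)$. Now (11) and Lemma 5 yield

$$nR_n(p)/c_n=-y_n(-x_n)+o(1)\quad\text{almost surely}.\tag{24}$$

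Note that $c_n/n=h_n^{3/2}\Lambda^{1/2}(h_n)$.

Apply (21) for all rational $t,\beta_1,\beta_2$ and use Lemma 5. Almost surely, for every $t$, all limit points of $(x_n,y_n(t))$ lie in the ellipse

$$\mathcal E_t=\{(\sigma z_1,\sqrt{\bar\kappa|t|}\,z_2):z_1^2+z_2^2\le1\}.$$

By Lemma 5 again, every limit point $(x,y)$ of $(x_n,y_n(-x_n))$ lies in $\mathcal E_{-x}$. Thus

$$y^2\le\bar\kappa\sigma\max_{0\le z\le1}z(1-z^2)=2\cdot3^{-3/2}\bar\kappa\sigma,$$

which is the upper bound.

Let $p$ be regular. For the lower bound we may assume $\sigma>0$. Take $t=-\sigma/\sqrt3$. Each of the points $(\sigma/\sqrt3,\pm\sqrt{2\bar\kappa|t|/3})$ is the unique maximizer of a linear form on $\mathcal E_t$. By the equality in (21), both are almost surely limit points of $(x_n,y_n(t))$. Along the corresponding subsequences $-x_n\to t$, so Lemma 5 and (24) give equality for both signs.

In the weak scaling, the same argument gives (24) in probability. Lemma 6 gives $(x_n,y_n(t))\Rightarrow(\sigma Z_1,\sqrt{\bar\kappa|t|}Z_2)$ for each $t$. Let $[x]$ be a point of $\delta\mathbb Z$ nearest to $x$. Splitting according to the value of $[x_n]$, we get $y_n(-[x_n])\Rightarrow\sqrt{\bar\kappa|[\sigma Z_1]|}\,Z_2$. Let $\delta\to0$ and apply Lemma 5. □

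4.5. *Proofs.*

PROOF OF THEOREM 1. Let

$$q_k(u)=\mathbb P(U_k=U_0|U_0=u),\qquad q_{k,j}(u)=\mathbb P(|U_k-U_0|\le1/j\mid U_0=u).$$

The events $\{U_k=U_0\}$ and $\{X_k=X_0\}$ agree almost surely, so $\kappa=\sum_kq_k$. Almost every $p$ is a Lebesgue point of $g$ and of all $q_k$ and $q_{k,j}$, and satisfies $\lim_jq_{k,j}(p)=q_k(p)$ for all $k$. Call such $p$ good.

At a good point $\nu(I_h)=O(h)$. Since $v\le C\nu$, the point is tame with $\Lambda=1$ and $\mu=\nu$. For $|t|\le1/j$,

$$\int_{J_t}q_k\le\mathbb P(U_0\in J_t,U_k\in J_t)\le\int_{J_t}q_{k,j}.$$

Hence $\mathbb E[Y_0(J_t)Y_k(J_t)]/|t|\to q_k(p)$ as $t\to0$. By (16), for every $m$,

$$\limsup_{t\to0}\Big|\frac{v(J_t)}{|t|}-\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)q_k(p)\Big|\le Cm^{-\gamma}g(p).$$

The sums increase to $\kappa(p)$ and are bounded by $Cg(p)$. Thus $v(J_t)/|t|\to\kappa(p)\in[1,\infty)$. So $p$ is regular, and Proposition 1 gives (2) and (3).

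Finally, $v(J_t)^{1/2}\le\sigma(p)+\sigma(p+t)$. A good point with $\sigma(p)=0$ is therefore an isolated zero of $\sigma$. There are at most countably many such points. □

PROOF OF THEOREM 2. Hölder continuity and (7) give $\Delta_k=O(\rho^k)$, so $\tau_k$ and $\theta_k$ decay geometrically. By Lemma 3, (T1) holds at every $p$. Since $|\mathbb E[Y_0(J)Y_k(J)]|\le\min(|J|,2\theta_k)$,

$$v(J)\le v^*(J):=\sum_{k\in\mathbb Z}|\mathbb E[Y_0(J)Y_k(J)]|\le C|J|\log(e/|J|).$$

So every $p$ is tame, with $\Lambda(h)=\log(e/h)$ and $\mu$ equal to Lebesgue measure. Proposition 1 gives (8).

Next let $Y_k=Y_k((0,p])$ and $\varphi_k=\sum_{j\ge1}\mathbb E(Y_{k+j}|\mathcal F_k)$. The martingale differences $Y_k+\varphi_k-\varphi_{k-1}$ have norm $\sigma(p)$. If they vanished, $e^{2\pi i\varphi_0}$ would be an eigenfunction of the shift with eigenvalue $e^{2\pi ip}\ne1$. This is impossible, because the shift of an i.i.d. sequence is mixing. Thus $\sigma(p)>0$.

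For the uniform bound we use a blockwise form of the coupling in [20]. Let $N=2^k$, and now take blocks of length $m=\lceil\log^2N\rceil$. In $B_l(J)$, replace the $\varepsilon_i$ with $i\le(l-2)m$ by fresh copies, chosen independently for each $l$. The new blocks have the same marginal laws as the old ones, and those of equal parity are independent. By (6), they all agree with the old ones outside an event of probability $O(N\rho^m)$. If $v^*(J)\le V$, then (12) gives

$$\mathbb P\Big(\max_{n\le N}|S_n(J)|>2x+m\Big)\le4\exp\{-x^2/(2NV+2mx)\}+O(N^{-5}).\tag{25}$$

We apply (25) to three families of intervals with endpoints in $N^{-1}\mathbb Z$.

1. For all $J$ with $|J|\le\log^{-3}N$, take $V=C\log^{-2}N$ and $x=\sqrt N$.
2. For $J=(0,t]$, with $t$ in a grid of $O(\log^3N)$ points and mesh at most $\log^{-3}N$, take $V=C$ and $x=C'\sqrt{N\log\log N}$ with $C'$ large.
3. For all $J$ with $|J|\le Kh_N$, where $h_N=\sqrt{2\log\log N/N}$, take $V=C_Kw(h_N)$ and $x=5\sqrt{NV\log N}$.

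In each case the union bound is summable in $k$. The first two families give $\sup_t|S_n(t)|=O_{\rm a.s.}(nh_n)$, and hence $\sup_p|u_n-p|=O_{\rm a.s.}(h_n)$. The third family and (11) then give

$$\sup_p|R_n(p)|=O_{\rm a.s.}\big(\sqrt{w(h_n)\log n/n}\big).\tag{26}$$

With $w(h)=h\log(e/h)$, this is the stated bound. □

PROOF OF THEOREM 3. (i) After decreasing $\alpha$, (9) gives $\mathbb EL_\varepsilon^\alpha<1$ and $\mathbb E|X_0|^\alpha<\infty$; see [21]. Hence (7) holds, and $\mathbb E|G_k(x)-X_k|^\alpha\le C\rho^k$ uniformly for $x$ in a bounded set. By Hölder continuity and (6), for these $x$,

$$\sup_J\big|\mathbb P(F(G_k(x))\in J)-|J|\big|\le C\rho^k.$$

Let $J$ lie in a fixed compact subset of $(0,1)$. Then $X_0$ is bounded on $\{U_0\in J\}$, and conditioning on $X_0$ gives

$$|\mathbb E[Y_0(J)Y_k(J)]|\le C\rho^k|J|.\tag{27}$$

Thus $v^*(J)\le C|J|$, and every $p$ is tame with $\Lambda=1$. Proposition 1 gives the pointwise bound. For the uniform bound, repeat the proof of (26) with $w(h)=h$, restricting the third family to a compact neighborhood of $[p_0,p_1]$ in $(0,1)$.

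(ii) Define $z$ by $F(\xi+z)=p+t$. As $t\to0$,

$$\frac{\mathbb P(U_0\in J_t,U_k\in J_t)}{|t|}=\int_0^1\mathbb P\Big(0<\frac{G_k(\xi+uz)-\xi}{z}\le1\Big)du+o(1).$$

By continuity, the event $\{G_k(\xi)\ne\xi\}$ contributes nothing in the limit. On $\{G_k(\xi)=\xi,\ G_k'(\xi)\ne0\}$, the indicator of the event in the integral converges to $\mathbf 1\{0<uG_k'(\xi)\le1\}$ for almost every $u$.

It remains to see that $\pi=\mathbb P(G_k(\xi)=\xi,\ G_k'(\xi)=0)$ is zero. For every $K$, Fatou's lemma gives

$$2f(\xi)\ge\liminf_{z\downarrow0}z^{-1}\mathbb P(|X_0-\xi|\le Kz,\ |X_k-\xi|\le z)\ge2Kf(\xi)\pi,$$

so $\pi=0$. By (27) and dominated convergence, $v(J_t)/|t|$ converges to (10). Hence $p$ is regular, and Proposition 1 applies. □

**5. The sharpness of Theorems 1 and 2.**

THEOREM 4. *In each of the following statements, the process has the form* (1) *and its marginal distribution is uniform on $(0,1)$.*

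(i) *For every Lebesgue null set $E\subset(0,1)$ there is a process satisfying* (7) *and $\alpha_k=O(\rho^k)$ with the following property. At every $p\in E$, the upper limits in* (2) *are almost surely infinite, and $n^{3/4}|R_n(p)|\to\infty$ in probability.*

(ii) *For every $p\in(0,1)$ there is a process satisfying* (7) *and $\alpha_k=O(\rho^k)$ for which $|R_n(p)|$, divided by the rate in* (8), *almost surely has a positive finite upper limit.*

(iii) *There is a process with $\alpha_k+\Delta_k=O(1/k)$ such that, for every $p\in(0,1)$,*

$$\mathbb P\{|R_n(p)|>n^{-3/4}\log^{1/9}n\}\to1.$$

PROOF. Both constructions use i.i.d. positive integers $T_i$ with $\mathbb P(T_0=1)>0$ and $\mathbb ET_0<\infty$. Call $r$ a *cut* if $i+T_i\le r$ for all $i<r$. This event has probability $\prod_{j\ge1}\mathbb P(T_0\le j)>0$. By the ergodic theorem, cuts have positive density in both directions.

(i) and (ii). Let $H$ be a function on $(0,1)$ of bounded mean oscillation (BMO), with positive integer values, and equal to $1$ on a set of positive measure. Let $\varepsilon_i$ have density proportional to $1/H$, and put $T_i=H(\varepsilon_i)$. By the John–Nirenberg inequality [14], $\mathbb Ee^{sT_0}<\infty$ for some $s>0$.

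An orbit of the map $i\mapsto i+T_i$ cannot jump over a cut. The orbits started at cuts therefore form one two-sided orbit $\Pi$. The event $\{i\in\Pi\}$ depends only on the $\varepsilon_j$ with $j<i$. Define

$$X_k=\varepsilon_i\quad\text{for }i\le k<i+T_i,\ i\in\Pi.$$

This process has the form (1). Its marginal is uniform, because $\mathbb P(X_0\in J)=\mathbb P(0\in\Pi)\,\mathbb E[T_0;\varepsilon_0\in J]$ is proportional to $|J|$.

The overhang $O_r=\max_{i<r}(i+T_i)-r$ has an exponential moment, vanishes exactly at cuts, and satisfies $O_{r+1}=\max(O_r,T_r)-1$. Let $O_r'$ be the overhang of the coupled process. For $r\ge1$, $\bar O_r=\max(O_r,O_r')$ obeys the same recursion, and

$$\mathbb E(e^{s\bar O_{r+1}}|\bar O_r)\le e^{-s}e^{s\bar O_r}+\mathbb Ee^{sT_0}.$$

This is a geometric drift toward a finite set. From that set, $0$ is reached in boundedly many steps with probability bounded below. So the first common cut after time $0$ has an exponential tail. From that cut on, the two processes coincide. This proves (7) and $\alpha_k=O(\rho^k)$.

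The sum $S_n(J)$ differs by at most $O_1+O_{n+1}$ from the martingale $\sum_{i=1}^n\mathbf 1_{i\in\Pi}T_i(\mathbf 1_{\varepsilon_i\in J}-|J|)$. Hence

$$v(J)=\int_0^1H(x)(\mathbf 1_{x\in J}-|J|)^2dx.\tag{28}$$

Let $H_J$ be the mean of $H$ over $J$, and suppose that $\Lambda(h):=H_{I_h}\to\infty$ as $h\downarrow0$. The BMO property gives $|H_J-\Lambda(h)|\le C\log(4h/|J|)$ for $J\subset I_h$. So $\Lambda$ is slowly varying. By (28), (T2) holds for Lebesgue measure and $v(J_t)/w(|t|)\to1$. Condition (T1) holds by Lemma 3, and $\sigma^2(p)\ge p(1-p)$ by (28). Thus $p$ is regular, and Proposition 1 applies with an unbounded gauge.

It remains to choose $H=\max(1,\lfloor\phi-C\rfloor)$, with $\phi$ in BMO and $C$ large. For (ii) take $\phi(x)=\log(1/|x-p|)$, so that $\Lambda(h)\sim\log(1/h)$. For (i) take nonempty open sets $E_j\supset E$ of measure at most $2^{-j}$. Let $\phi$ be the logarithm of the Hardy–Littlewood maximal function of $\sum_j\mathbf 1_{E_j}$. By a theorem of Coifman and Rochberg [3], the logarithm of the maximal function of a nonzero integrable function belongs to BMO. Since $\phi(x)\to\infty$ as $x\to p\in E$, we have $\Lambda(h)\to\infty$ at every $p\in E$.

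(iii) Let $\varepsilon_i=(V_i,T_i)$, where $V_i$ is uniform and independent of $T_i$, and $\mathbb P(T_i\ge j)=j^{-2}$. A cut now has probability $1/2$. Put

$$\iota(k)=\min\{i\le k:i+T_i>k\},\qquad X_k=V_{\iota(k)}.$$

The sequences $(X_j)_{j\ge k}$ and $(X_j')_{j\ge k}$ agree outside an event of probability at most $2\sum_{j\ge k}\mathbb P(T_0>j)\le2/k$. Hence $\alpha_k+\Delta_k=O(1/k)$.

Let $w_i=\#\{1\le k\le n:\iota(k)=i\}$, so that $S_n(p)=\sum_iw_i(\mathbf 1_{V_i\le p}-p)$. The bounds that follow hold with probability tending to one.

There are at least $n/5$ cuts in $[1,n/2]$. The values $T_i$ at successive cuts are i.i.d., and $w_i=T_i$ at these cuts whenever $T_i\le n^{1/4}$. By Chebyshev's inequality,

$$\sum_iw_i^2\mathbf 1_{w_i\le n^{1/4}}\ge cn\log n.$$

Condition on $(T_i)$ and apply the Berry–Esseen theorem to the terms with $w_i\le n^{1/4}$. This yields $|S_n(p)|>\sqrt n\log^{1/3}n$.

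Put $h=n^{-1/2}\log^{1/4}n$. If $|\xi_{n,p}-p|\le h$, then $|S_n(p)|$ is at most the number of observations in $[p-h,p+h]$, whose mean is $2nh$. By Markov's inequality we therefore have $|\xi_{n,p}-p|>h$.

Let $K\in[n/5,n]$ be the number of $i$ with $w_i>0$. Given $(T_i)$, the corresponding $V_i$ are i.i.d. uniform. Let $j$ be the rank of $\xi_{n,p}$ among them, and let $B$ be the number of them below $p$. Then $j=K\xi_{n,p}+O_{\mathbb P}(\sqrt n)$ and $B=Kp+O_{\mathbb P}(\sqrt n)$. Also $\xi_{n,p}\to p$ by ergodicity. Hence

$$\min(|j-B|,\ j,\ K-j)\ge cnh.$$

Now condition on $(T_i)$, on the ranks of these $V_i$ and on $B$. This fixes $j$ and $F_n(p)$. If $j>B$, then $\xi_{n,p}$ is the $(j-B)$th order statistic of $K-B$ uniform variables on $(p,1)$. Otherwise it is the $j$th order statistic of $B$ uniform variables on $(0,p)$. By Stirling's formula, its conditional density is at most $Cn/\sqrt{nh}=Cn^{3/4}\log^{-1/8}n$. The same bound holds for the conditional density of $R_n(p)$, and (iii) follows. □

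## REFERENCES

[1] Babu, G. J. and Singh, K. (1978). On deviations between empirical and quantile processes for mixing random variables. *J. Multivariate Anal.* **8** 532–549.

[2] Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

[3] Coifman, R. R. and Rochberg, R. (1980). Another characterization of BMO. *Proc. Amer. Math. Soc.* **79** 249–254.

[4] Dedecker, J. and Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics. *Probab. Theory Related Fields* **132** 203–236.

[5] Dedecker, J. and Prieur, C. (2007). An empirical central limit theorem for dependent sequences. *Stochastic Process. Appl.* **117** 121–142.

[6] Deheuvels, P. and Mason, D. M. (1992). A functional LIL approach to pointwise Bahadur–Kiefer theorems. In *Probability in Banach Spaces 8* 255–266. Birkhäuser, Boston.

[7] Diaconis, P. and Freedman, D. (1999). Iterated random functions. *SIAM Rev.* **41** 45–76.

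[8] Finkelstein, H. (1971). The law of the iterated logarithm for empirical distributions. *Ann. Math. Statist.* **42** 607–615.

[9] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

[10] Freitas, A. C. M., Freitas, J. M. and Todd, M. (2012). The extremal index, hitting time statistics and periodicity. *Adv. Math.* **231** 2626–2665.

[11] Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* **10** 1174–1176.

[12] Haeusler, E. (1988). On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. *Ann. Probab.* **16** 275–299.

[13] Hesse, C. H. (1990). A Bahadur-type representation for empirical quantiles of a large class of stationary, possibly infinite-variance, linear processes. *Ann. Statist.* **18** 1188–1202.

[14] John, F. and Nirenberg, L. (1961). On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* **14** 415–426.

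[15] Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* **38** 1323–1342.

[16] Kiefer, J. (1970). Deviations between the sample quantile process and the sample df. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.). Cambridge Univ. Press.

[17] Kulik, R. (2007). Bahadur–Kiefer theory for sample quantiles of weakly dependent linear processes. *Bernoulli* **13** 1071–1090.

[18] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

[19] Wendler, M. (2011). Bahadur representation for $U$-quantiles of dependent data. *J. Multivariate Anal.* **102** 1064–1079.

[20] Wu, W. B. (2005). On the Bahadur representation of sample quantiles for dependent sequences. *Ann. Statist.* **33** 1934–1963.

[21] Wu, W. B. and Shao, X. (2004). Limit theorems for iterated random functions. *J. Appl. Probab.* **41** 425–436.

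[22] Zhai, P. S., Cheng, M. and Wu, W. B. (2026). Conformal coverage for time series: Validity and inference. arXiv:2609.33868.
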